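# The Extent of Modularity Overestimation on Node- and Edge-Transitive Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kehagias and Pitsoulis showed that Newman's modularity $Q_N$ can prefer about $\sqrt n$ artificial clusters to a few natural ones. We study how far this effect can go in connected $n$-node graphs that are transitive on nodes and on edges. The natural clustering of such a graph is a single cluster. For every $D\ge2$ we construct infinitely many such graphs, of growing degree, in which *every maximizer* of $Q_N$ has $n^{\alpha_D}$ equal clusters, where $\alpha_D=2^{D-1}/(2^D-1)$. The modularity is $1-1/D-o(1)$, and each node has a fraction $1/D$ of its neighbors outside its cluster. Conversely, if in a maximizer this fraction is at most a fixed $\mu<1/(D-1)$ at every node, then its Jaccard similarity to the natural clustering is at least $n^{-\alpha_D-o(1)}$. Under this condition the exponents $2/3,\,4/7,\,8/15,\dots$ are therefore exact. If we only assume modularity at least a fixed $q>0$, the similarity is at least $n^{-\min\{2/3,\,1/(1+q)\}-o(1)}$, which is sharp for $q<1/2$. Thus the exponent $1/2$ can be beaten at every fixed modularity level below one, but not when the modularity tends to one.

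## 1 Introduction

This paper concerns the *size* of the error made when modularity maximization overestimates the number of communities. Kehagias and Pitsoulis [9] considered graphs whose natural clusters are long paths, arguing that a path should stay whole because nothing distinguishes one of its edges from another. They showed that cutting the graph into about $\sqrt n$ pieces gives higher modularity, with Jaccard similarity of order $n^{-1/2}$ to the natural clustering. We ask whether the exponent $1/2$ can be improved, and we ask it for the true maximizers.

In Section 2 we fix notation. We take the indistinguishability of edges literally, and call a connected graph *homogeneous* if its automorphism group is transitive on nodes and on edges.

In Section 3 we bound from below the Jaccard similarity $S$ between a maximizer of a homogeneous graph and the natural clustering. Put
$$\alpha_D=\frac{2^{D-1}}{2^D-1},\qquad \beta_D=\frac{D}{2D-1}.$$
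Fix an integer $D\ge2$ and a number $\mu<1/(D-1)$. We prove the following as $n\to\infty$.

1. If every node has at most a fraction $\mu$ of its neighbors outside its cluster, then $S\ge n^{-\alpha_D-o(1)}$.
2. If the modularity is at least $1-\mu$, then $S\ge n^{-\beta_D-o(1)}$.

In Section 4.1 we show that the first bound is sharp for every $D$, and the second for $D=2$ and $\mu>1/2$. For every sufficiently large prime $p$ we construct a homogeneous graph $G_{D,p}$ with the following properties.

1. It has exactly $D$ maximizers.
2. Each consists of $n^{\alpha_D}$ equal clusters, so $S<n^{-\alpha_D}$.
3. Each cuts a fraction $1/D$ of the edges at every node and has modularity $1-1/D-n^{-\alpha_D}$.

In Section 4.2 we extend the example to any fixed number of natural clusters.

In Section 5 we discuss earlier work, and the gap that remains between $\alpha_D$ and $\beta_D$ when only the modularity is prescribed.

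## 2 Preliminaries

1. A graph $G=(V,E)$ is finite and simple, with $n$ nodes and $m\ge1$ edges. All our graphs are regular, of degree $d$. An *arc* is an ordered pair of adjacent nodes, so there are $nd$ arcs.

2. A *clustering* $\mathbf U$ is a partition of $V$, and $\mathbf U(v)$ is the cluster containing $v$. An edge is *cut* if its ends lie in different clusters. The common refinement of $\mathbf U$ and $\mathbf W$ is $\mathbf U\wedge\mathbf W$.

3. $Q_f(\mathbf U,G)$ is the fraction of uncut edges, and $Q_0(\mathbf U,G)=\sum_{C\in\mathbf U}(|C|/n)^2$. For regular graphs, *modularity* [14] and its version with tuning parameter $\gamma$ are
$$Q_N=Q_f-Q_0,\qquad Q(\mathbf U,G;\gamma)=Q_f-\gamma Q_0 .$$
A *maximizer* is a clustering with the largest $Q_N$.

4. The *mixing parameter* $\operatorname{mix}(\mathbf U)$ is the maximum, over all nodes $v$, of the fraction of neighbors of $v$ outside $\mathbf U(v)$. This is the worst-node form of the parameter used in [10].

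5. The *Jaccard similarity* $S(\mathbf U,\mathbf W)$ is the number of node pairs placed together by both clusterings, divided by the number placed together by at least one.

6. $G$ is *homogeneous* if it is connected, node-transitive and edge-transitive. Its *natural clustering* is $\mathbf V=\{V\}$. Any other clustering that is invariant under the automorphisms cuts every edge. Counting pairs gives
$$S(\mathbf U,\mathbf V)=\frac{nQ_0(\mathbf U,G)-1}{n-1}.\tag{1}$$
Thus $1/S$ is an effective number of clusters: it is close to $J$ when $\mathbf U$ has $J$ large equal clusters.

## 3 A Limit to Overestimation

Throughout this section $G$ is homogeneous and $\mathbf U$ is a maximizer. We write
$$\varepsilon=1-Q_f(\mathbf U,G),\qquad \sigma=Q_0(\mathbf U,G),\qquad \eta=\varepsilon+\sigma=1-Q_N(\mathbf U,G).$$
Since $Q_N(\mathbf V,G)=0$, we have $0<\eta\le1$.

A *copy* of $\mathbf U$ is its image under an automorphism, and is again a maximizer. A *random copy* $\mathbf W$ uses a uniformly random automorphism. By transitivity, $\mathbf W$ cuts any given edge with probability $\varepsilon$, and $\mathbb E|\mathbf W(v)|=\sigma n$ for every node $v$.

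### 3.1 Consequences of Maximality

Suppose two clusters $C,C'$ of a maximizer are joined by $e(C,C')$ edges. Merging them changes $Q_N$ by $e(C,C')/m-2|C||C'|/n^2$. Hence
$$e(C,C')\le \frac{d\,|C|\,|C'|}{n}.\tag{2}$$
This is the inequality behind the resolution limit [5]. We use it to show that a maximizer with small clusters breaks the clusters of any other clustering into much smaller pieces.

**Lemma 3.1.** *Let $\mathbf P$ be any clustering, let $\mathbf W$ be a maximizer, and put $\mathbf P'=\mathbf P\wedge\mathbf W$. For an arc $(u,v)$ that is cut by $\mathbf W$ but not by $\mathbf P$, define*
$$Z_{\mathbf P,\mathbf W}(u,v)=\frac{n\,|\mathbf P'(u)|\,|\mathbf P'(v)|}{|\mathbf P(u)|\,|\mathbf W(u)|\,|\mathbf W(v)|}.$$
*Set $Z_{\mathbf P,\mathbf W}=0$ on the other arcs. Then the average of $Z_{\mathbf P,\mathbf W}$ over all arcs is at most $1$.*

**Proof.** Fix $A\in\mathbf P$ and distinct $C,C'\in\mathbf W$. By (2), the arcs from $A\cap C$ to $A\cap C'$ contribute at most $d\,|A\cap C|\,|A\cap C'|/|A|$ to the sum of $Z_{\mathbf P,\mathbf W}$. Summing over $C,C'$ gives at most $d|A|$. Summing over $A$ gives at most $dn$. ∎

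Let $b(x)$ be the number of nodes in a ball of radius $x$. The next lemma uses the standard ball-growing argument [1].

**Lemma 3.2.** *With $R=\lceil 10\ln n/\eta\rceil$ we have $b(R)\ge\eta n/2$.*

**Proof.** We remove clusters one at a time. Pick a node $v$ of the remaining induced subgraph. If $v$ is isolated there, remove it as a singleton. Otherwise let $e_k$ count the edges inside the ball of radius $k$ around $v$ in that subgraph. Remove the ball for the least $k\ge1$ with $e_{k+1}\le(1+\eta/2)e_k$.

We have $n^2\ge e_k\ge(1+\eta/2)^{k-1}\ge \exp((k-1)\eta/4)$, so $k\le R$. The removal cuts at most $\eta e_k/2$ edges. The resulting clustering therefore has $Q_f\ge1-\eta/2$ and $Q_0\le b(R)/n$. Its modularity is at most $1-\eta$, which gives the claim. ∎

To handle very small $\eta$ we use the following theorem of Tessera and Tointon [16, Corollary 1.5].

> For every $k\in\mathbb N$ there is a constant $C_k$ such that, if a locally finite vertex-transitive graph has $b(x)\le x^{k+1}/C_k$ for some integer $x\ge C_k$, then $b(y)\le C_k(y/x)^k\,b(x)$ for all integers $y\ge x$.

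**Lemma 3.3.** *For every $\theta>0$ and all sufficiently large $n$, if $\sigma\le n^{-1/2-\theta}$ then $\eta\ge n^{-\theta}$.*

**Proof.** Suppose that $\eta<n^{-\theta}$, and put $x=\lfloor1/(2\eta)\rfloor\ge 1/(4\eta)$. A node within distance $x$ of $v$ lies in $\mathbf W(v)$ with probability at least $1-\varepsilon x\ge1/2$, where $\mathbf W$ is a random copy. Hence
$$b(x)\le2\sigma n<n .$$
Since $G$ is connected, it follows that $b(x)\ge x+1\ge1/(2\eta)$.

Fix $k\ge1/\theta$. For large $n$ we have $x\ge C_k$ and $x^{k+1}\ge C_kn$, so the quoted theorem applies. Also $1\le R/x\le44\ln n$. By Lemma 3.2,
$$b(x)\ge\frac{\eta n}{2C_k(44\ln n)^k}.$$
Multiplying the two lower bounds on $b(x)$ gives $(2\sigma n)^2\ge n/(4C_k(44\ln n)^k)$. For large $n$ this contradicts $\sigma\le n^{-1/2-\theta}$. ∎

### 3.2 Lower Bounds for the Jaccard Similarity

We now intersect $D$ copies of $\mathbf U$. By Lemma 3.1 each new copy shrinks the clusters considerably, yet the last clusters still contain a node.

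**Theorem 3.4.** *Fix an integer $D\ge2$ and numbers $0<\mu<1/(D-1)$ and $\delta>0$. For all sufficiently large $n$, every maximizer $\mathbf U$ of a homogeneous graph with $n$ nodes satisfies the following.*

*(a) If $\operatorname{mix}(\mathbf U)\le\mu$, then $S(\mathbf U,\mathbf V)\ge n^{-\alpha_D-\delta}$.*

*(b) If $Q_N(\mathbf U,G)\ge1-\mu$, then $S(\mathbf U,\mathbf V)\ge n^{-\beta_D-\delta}$.*

**Proof.** We may assume $\delta\le1/3$. Let $a=\alpha_D$ in (a) and $a=\beta_D$ in (b), so that $1/2<a\le2/3$. Suppose there is a sequence of counterexamples with $n\to\infty$. By (1) they have $\sigma\le2n^{-a-\delta}$. Lemma 3.3 applies for every small $\theta$, so along the sequence
$$\eta=n^{-o(1)},\qquad\sigma=o(\eta),\qquad\varepsilon=n^{-o(1)},\qquad R=n^{o(1)}.$$
We obtain a contradiction by proving $\sigma\ge n^{-a-o(1)}$. Put $\kappa=1-(D-1)\mu>0$.

*(a)* Let $X=1/(\sigma^2n)$. For $k=0,\dots,D$ we construct a common refinement $\mathbf P_k$ of $k$ copies of $\mathbf U$, and a number $s_k$, such that
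$$Y_k=\{v:|\mathbf P_k(v)|\le s_k\}$$
has $n^{1-o(1)}$ nodes. We start with $\mathbf P_0=\mathbf V$ and $s_0=n$.

Let $k<D$. Every node has at least $(1-k\mu)d\ge\kappa d$ neighbors in its own cluster of $\mathbf P_k$. So the set $\mathcal A$ of arcs $(u,v)$ with $u\in Y_k$ and $v\in\mathbf P_k(u)$ contains a fraction $n^{-o(1)}$ of all arcs.

Call an edge *light* for a clustering if it joins two different clusters, each of size at most $4\sigma n/\varepsilon$. By Markov's inequality, at most a fraction $\varepsilon/4$ of the nodes lie in larger clusters of $\mathbf U$. These nodes meet at most a fraction $\varepsilon/2$ of the edges. Hence at least a fraction $\varepsilon/2$ of the edges are light for $\mathbf U$. By edge-transitivity, some copy $\mathbf W$ makes at least $\varepsilon|\mathcal A|/2$ arcs of $\mathcal A$ light. Write $\varepsilon|\mathcal A|/2=2y\,nd$, so that $y=n^{-o(1)}$, and put $\mathbf P_{k+1}=\mathbf P_k\wedge\mathbf W$.

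By Lemma 3.1, at most $y\,nd$ arcs have $Z_{\mathbf P_k,\mathbf W}>1/y$. So at least $y\,nd$ arcs satisfy
$$|\mathbf P_{k+1}(u)|\,|\mathbf P_{k+1}(v)|\le\frac{s_k(4\sigma n/\varepsilon)^2}{yn}=\frac{16\,s_k}{y\varepsilon^2X}.$$
Define $s_{k+1}$ as the square root of the right side. Each of these arcs has an end in $Y_{k+1}$, and a node is an end of $2d$ arcs. Hence $|Y_{k+1}|\ge yn/2$, which completes the step.

We have $(Xs_{k+1})^2=n^{o(1)}Xs_k$ for each $k$, and $s_D\ge1$ because $Y_D$ is nonempty. Therefore
$$X\le Xs_D\le n^{o(1)}(Xn)^{2^{-D}}.$$
This gives $X\le n^{1/(2^D-1)+o(1)}$, and so $\sigma=(Xn)^{-1/2}\ge n^{-\alpha_D-o(1)}$.

*(b)* Fix a node $v_0$ and let $\mathbf W$ be a random copy. By Lemma 3.2, some node $w$ within distance $R$ of $v_0$ satisfies
$$\Pr\big(w\in\mathbf W(v_0)\big)\le\frac{\sigma n}{b(R)}\le\frac{2\sigma}{\eta}=o(1).$$
Fix a path from $v_0$ to $w$ of length at most $R$. Let $\tau(\mathbf W)$ be the position of its first cut edge. This position exists with probability $1-o(1)$, and it takes each value with probability at most $\varepsilon\le\mu$.

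Take independent random copies $\mathbf W_1,\dots,\mathbf W_D$. Their positions exist and are distinct with probability at least $(\kappa-o(1))^D$. By symmetry, for large $n$ the event
$$\tau(\mathbf W_1)>\tau(\mathbf W_2)>\dots>\tau(\mathbf W_D)\tag{3}$$
has probability at least $c=\kappa^D/(2\cdot D!)$.

Put $\mathbf P_k=\mathbf W_1\wedge\dots\wedge\mathbf W_k$. The variable $Z_{\mathbf P_k,\mathbf W_{k+1}}(u,v)$ is symmetric in $u,v$ and has the same distribution on all edges. By Lemma 3.1 its expectation is at most $1$. Let $\Lambda=4D(R+1)/c=n^{o(1)}$. By Markov's inequality, with probability at least $1-c/2$ we have
$$Z_{\mathbf P_k,\mathbf W_{k+1}}(u,v)\le\Lambda,\qquad|\mathbf W_j(v)|\le\Lambda\sigma n\tag{4}$$
for all $1\le k<D$, all $j\le D$, and all edges and nodes of the path. Fix an outcome satisfying both (3) and (4).

Let $(u,v)$ be the first arc of the path that is cut by $\mathbf W_{k+1}$. By (3), both its ends lie in $\mathbf P_k(v_0)$, and $u\in\mathbf P_{k+1}(v_0)$. Since $|\mathbf P_{k+1}(v)|\ge1$, (4) gives
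$$|\mathbf P_{k+1}(v_0)|\le\Lambda^3\sigma^2n\,|\mathbf P_k(v_0)|.$$
Consequently
$$1\le|\mathbf P_D(v_0)|\le\Lambda\sigma n\,(\Lambda^3\sigma^2n)^{D-1}=\sigma^{2D-1}n^{D+o(1)},$$
and $\sigma\ge n^{-\beta_D-o(1)}$. ∎

## 4 Bad Clusterings with Maximum Modularity

The proof of Theorem 3.4(a) indicates what an extremal graph should look like. Its edges should have $D$ symmetric types. Deleting one type should leave clusters of which almost every pair is joined by a single edge, and the same should hold recursively inside each cluster.

### 4.1 First Example

Fix $D\ge2$ and a prime $p>D$. Let $\mathbb F$ be the field with $r=p^D$ elements. Choose a normal basis $a_1,\dots,a_D$ of $\mathbb F$ over its prime field. Thus the $a_i$ are linearly independent over the prime field, and $a_i^p=a_{i+1}$ with indices modulo $D$.

For $I\subseteq[D]=\{1,\dots,D\}$, consider the commutative ring
$$\mathcal R_I=\mathbb F[\xi_j:j\in I]\,/\,(\xi_j^2:j\in I).$$
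It has the basis $\xi_T=\prod_{j\in T}\xi_j$, for $T\subseteq I$. Let $\mathcal M_I$ be the set of elements with zero constant term. Every element of $1+\mathcal M_I$ is invertible. Define an $\mathbb F$-linear derivation $\partial$, and an exponential on $\mathcal M_I$, by
$$\partial\xi_T=\Big(\sum_{j\in T}a_j\Big)\xi_T,\qquad\exp(g)=\sum_{k=0}^{D}\frac{g^k}{k!}.$$
Any product of $D+1$ elements of $\mathcal M_I$ vanishes. Hence $\exp(g+h)=\exp(g)\exp(h)$ and $\partial\exp(g)=\exp(g)\,\partial g$.

For $i\in I$, the *$i$-line* through $g\in\mathcal M_I$ is
$$\{g+t\,\xi_i\exp(a_ig):t\in\mathbb F\}.$$
Adding a multiple of $\xi_i$ to $g$ does not change $\xi_i\exp(a_ig)$. So the $i$-lines partition $\mathcal M_I$ into sets of size $r$.

Let $H_I$ be the graph on $\mathcal M_I$ in which distinct nodes of an $i$-line are joined by an edge of *type $i$*. The type is well defined, because the difference of the two ends has linear part $t\xi_i$ with $t\neq0$. Our example is $G_{D,p}=H_{[D]}$. It has $n=r^{2^D-1}$ nodes and degree $D(r-1)$.

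Given $i\in I$, write $g=g_0+\xi_ig_1$ with $g_0\in\mathcal M_{I\setminus i}$ and $g_1\in\mathcal R_{I\setminus i}$. The *$i$-label* of $g$ is
$$\ell_i(g)=\frac{g_1}{1+\partial g_0}\in\mathcal R_{I\setminus i}.$$
The level sets of $\ell_i$ are the *$i$-blocks*. The map $g\mapsto(g_0,\ell_i(g))$ is a bijection onto $\mathcal M_{I\setminus i}\times\mathcal R_{I\setminus i}$. Let $\mathbf U_i$ be the clustering of $G_{D,p}$ into $i$-blocks. It has $J$ equal clusters, where
$$J=r^{2^{D-1}}=n^{\alpha_D},\qquad J^2=nr .$$

**Lemma 4.1.** *Let $i\in I$.*

*(a) Edges of types other than $i$ preserve the $i$-label. With these edges, each $i$-block is mapped isomorphically onto $H_{I\setminus i}$ by $g\mapsto g_0$, and types are preserved.*

*(b) Every edge of type $i$ changes the constant term of the $i$-label. Two $i$-blocks whose labels have different constant terms are joined by exactly one edge.*

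*(c) $G_{D,p}$ is homogeneous.*

**Proof.** (a) Let $g'=g+t\xi_j\exp(a_jg)$ with $j\ne i$, and put $w=t\xi_j\exp(a_jg_0)$. Since $\exp(a_jg)=\exp(a_jg_0)(1+a_j\xi_ig_1)$, we have
$$g_0'=g_0+w,\qquad g_1'=g_1(1+a_jw).$$
Also $\partial w=a_jw(1+\partial g_0)$, so $1+\partial g_0'=(1+\partial g_0)(1+a_jw)$. Thus the label is unchanged, while $g_0$ moves along its own $j$-line with the same parameter $t$.

(b) A step of type $i$ with parameter $t\ne0$ fixes $g_0$ and adds $t\,\Psi(g_0)$ to the label, where
$$\Psi(h)=\frac{\exp(a_ih)}{1+\partial h}.$$
The constant term of $\Psi(h)$ is $1$. Write $h=\sum h_T\xi_T$. For nonempty $T\subseteq I\setminus i$, the coefficient of $\xi_T$ in $\Psi(h)$ is $(a_i-\sum_{j\in T}a_j)h_T$ plus a polynomial in the $h_{T'}$ with $T'\subsetneq T$. The factor $a_i-\sum_{j\in T}a_j$ is nonzero by linear independence. Solving for the $h_T$ in order of increasing $|T|$ shows that $\Psi$ is a bijection from $\mathcal M_{I\setminus i}$ to $1+\mathcal M_{I\setminus i}$. So every label difference with nonzero constant term comes from exactly one pair $(t,g_0)$.

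(c) Connectivity follows from (a) and (b) by induction on $|I|$, starting from the single node $H_\emptyset$.

For a node $h$, let $\theta_h$ be the $\mathbb F$-algebra homomorphism with $\xi_j\mapsto\xi_j\exp(a_jh)$ for all $j$. It sends $\xi_T$ to $\xi_T$ plus terms of higher degree, so it is bijective. The permutation $\pi(g)=h+\theta_h(g)$ of the nodes satisfies
$$\pi\big(g+t\xi_i\exp(a_ig)\big)=\pi(g)+t\xi_i\exp\big(a_i\pi(g)\big).$$
It is therefore a graph automorphism, and it sends $0$ to $h$.

The neighbors of $0$ are the elements $t\xi_i$ with $t\ne0$. Consider the ring automorphisms that multiply every $\xi_j$ by the same nonzero scalar. Consider also the ring automorphism that raises coefficients to the power $p$ and sends $\xi_j$ to $\xi_{j+1}$. All of them send lines to lines, the last because $a_i^p=a_{i+1}$. They fix $0$ and together act transitively on its neighbors. ∎

It remains to identify the maximizers. We give the nodes the uniform probability measure and use the corresponding inner product, for real-valued and for vector-valued functions. Let $L_i$, $A_i$ and $\Pi$ be the orthogonal projections that average over $i$-lines, over $i$-blocks and over all nodes. Let $T_I$ be the product of the $L_j$ with $j\in I$, with indices decreasing from left to right.

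**Lemma 4.2.** *Put $\lambda=D/\sqrt r$. In $G_{D,p}$, for $i\ne j$,*
$$\|L_iA_i-\Pi\|\le r^{-1/2},\qquad\|A_jA_i-\Pi\|\le r^{-1/2},$$
$$\|T_{[D]}-\Pi\|\le\lambda,\qquad\|T_{[D]\setminus i}-A_i\|\le\lambda .$$

**Proof.** We prove the first bound in every $H_I$ with $i\in I$. Choose a random node of an $i$-block, and then a random node of its $i$-line. By Lemma 4.1(b), the label is unchanged with probability $1/r$. Otherwise it is uniform among the labels with a different constant term. So on functions of the label,
$$A_iL_iA_i=\Pi+\tfrac1r(\mathrm{Id}-B),$$
where the projection $B$ averages over labels with the same constant term. For $f$ of mean zero this gives $\|L_iA_if\|^2\le\|f\|^2/r$, which is the first bound.

Each $i$-line lies in a $j$-block, so $A_jA_i-\Pi=A_j(L_iA_i-\Pi)$. This gives the second bound.

We show by induction that $\|T_I-\Pi\|\le|I|/\sqrt r$ in $H_I$. The case $I=\emptyset$ is trivial. For any $i\in I$, applying the induction hypothesis in each $i$-block gives $\|T_{I\setminus i}-A_i\|\le(|I|-1)/\sqrt r$. For $i=\max I$ we have
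$$T_I-\Pi=L_i(T_{I\setminus i}-A_i)+(L_iA_i-\Pi).$$
This completes the induction and proves the last two bounds. ∎

Now let $2/D\le\gamma\le J/r$. This range contains $\gamma=1$. For the next two lemmas, let $\mathbf W$ be any clustering of $G=G_{D,p}$ with $Q(\mathbf W,G;\gamma)\ge Q(\mathbf U_1,G;\gamma)$. We call its clusters *colors*. Let $c_j$ be the fraction of the edges of type $j$ that it cuts, and now write $\sigma=Q_0(\mathbf W,G)$. Each $\mathbf U_i$ cuts exactly the edges of type $i$, so our assumption reads
$$\sum_jc_j+D\gamma\sigma\le1+\frac{D\gamma}{J}\le1+\frac Dr.\tag{5}$$
Below, $o(1)$ refers to $p\to\infty$ with $D$ fixed, uniformly in $\gamma$ and $\mathbf W$.

Let $\chi(v)$ be the standard basis vector indexed by the color of $v$, so that $\|\chi\|=1$ and $\|\Pi\chi\|^2=\sigma$. Put $z_i=\|A_i\chi\|^2$. This is the probability that two independent nodes of a random $i$-block have the same color.

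Start at a random node and resample it successively along its lines of the types in $I$. The step of type $j$ changes the color with probability at most $c_j$. Hence $1-\langle\chi,T_I\chi\rangle\le\sum_{j\in I}c_j$. The operator $T_{[D]\setminus i}-A_i$ vanishes when multiplied by $A_i$ on either side, so Lemma 4.2 gives $\langle\chi,T_{[D]\setminus i}\chi\rangle\le z_i+\lambda(1-z_i)$. It also gives $\langle\chi,T_{[D]}\chi\rangle\le\sigma+\lambda$. We obtain
$$\sum_jc_j\ge1-\sigma-\lambda,\qquad\sum_{j\ne i}c_j\ge(1-\lambda)(1-z_i).\tag{6}$$

**Lemma 4.3.** *For some $i$ we have $z_i=1-o(1)$.*

**Proof.** Since $D\gamma\ge2$, (5) and the first part of (6) give $\sigma=o(1)$. Summing the second part over $i$ and using (5) gives $\sum_iz_i\ge1-o(1)$. By Lemma 4.2, for $i\ne j$,
$$0\le\langle A_i\chi,A_j\chi\rangle\le\sigma+r^{-1/2}=o(1).$$
It follows that
$$\Big\|\chi-\sum_iA_i\chi\Big\|^2=1-\sum_iz_i+o(1)=o(1).$$

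Write $A_i\chi(v)=x_i(v)\chi(v)+\nu_i(v)$ with $\nu_i(v)\perp\chi(v)$. The vectors $\nu_j(v)$ have nonnegative coordinates, so
$$|\nu_i(v)|\le\Big|\sum_j\nu_j(v)\Big|\le\Big|\chi(v)-\sum_jA_j\chi(v)\Big|.$$
Hence $\|\nu_i\|=o(1)$. Put $y_i(v)=|A_i\chi(v)|\in[0,1]$. Then $0\le x_i\le y_i\le x_i+|\nu_i|$, and for $i\neq j$,
$$\mathbb E[y_iy_j]\le\mathbb E[x_ix_j]+o(1)\le\langle A_i\chi,A_j\chi\rangle+o(1)=o(1).$$

On the other hand, $y_i$ is constant on $i$-blocks, and $\mathbb Ey_i\ge\mathbb Ey_i^2=z_i$. By Lemma 4.2, $\mathbb E[y_iy_j]\ge z_iz_j-r^{-1/2}$. Thus $z_iz_j=o(1)$ whenever $i\ne j$. The largest $z_i$ is at least $1/D-o(1)$, so the others are $o(1)$ and the largest is $1-o(1)$. ∎

An error of $o(1)$ is far larger than $1/J$, so Lemma 4.3 does not yet bound the number of clusters. The next step removes the error.

**Lemma 4.4.** *If $p$ is sufficiently large, then $\mathbf W=\mathbf U_i$, with $i$ as in Lemma 4.3.*

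**Proof.** In each $i$-block choose a most frequent color, its *main color*. Let $u$ be the fraction of the block that has other colors. Call the block *pure* if $u\le1/10$ and *mixed* otherwise. A node is *good* if it lies in a pure block and has that block's main color, and *bad* otherwise. Define:

- $\rho_1$, the fraction of all nodes that are bad and lie in pure blocks;
- $\rho_2$, the fraction of all nodes that lie in mixed blocks;
- $N$, the number of ordered pairs of distinct pure blocks with the same main color.

It suffices to prove $\rho_1=\rho_2=N=0$. We estimate the terms of (5) in turn.

*Edges inside blocks.* Two independent nodes of a pure block differ in color with probability at least $2u(1-u)\ge1.8u$. In a mixed block the probability is at least $u>0.1$. So $1-z_i\ge1.8\rho_1+0.1\rho_2$. In particular $\rho_2=o(1)$, and (6) gives
$$\sum_{j\ne i}c_j\ge(1-\lambda)(1.8\rho_1+0.1\rho_2).\tag{7}$$

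*The term $Q_0$.* Counting only pairs of good nodes, and using $(1-u)^2\ge1-2u$, we get
$$\sigma\ge\frac{1-2\rho_1-\rho_2}{J}+0.81\,\frac N{J^2}.\tag{8}$$

*Edges between blocks.* Consider an $i$-line with $s_k$ good and $t_k$ bad nodes of color $k$. Let $f=\sum_kt_k/r$ be its fraction of bad nodes. Its number of uncut arcs is
$$\sum_ks_k(s_k-1)+Y,\qquad Y=\sum_k\big(2s_kt_k+t_k(t_k-1)\big).$$
We claim that
$$Y\le\tfrac12\sum_ks_k(s_k-1)+r^2\min\{3f^2,\tfrac32f\}+rf.\tag{9}$$
For integers $s,t\ge0$ we have $2st\le\frac12s(s-1)+2t^2+2t$. This is clear for $s=0$, and otherwise follows from $2(s-1)t\le\frac12(s-1)^2+2t^2$. Together with $\sum_kt_k^2\le f^2r^2$, it proves (9) for $f\le1/2$. For $f\ge1/2$, every arc counted by $Y$ has a bad end, so $Y\le(2f-f^2)r^2\le\frac32fr^2$. This proves the claim.

Split $f=f_1+f_2$ according to whether the bad nodes lie in pure or in mixed blocks. Considering the cases $f_2\le f_1/6$ and $f_2>f_1/6$ gives
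$$\min\{3f^2,\tfrac32f\}\le\tfrac74f_1+147f_2^2 .$$
Over all $i$-lines, $f_1$ and $f_2$ have averages $\rho_1$ and $\rho_2$. Moreover, $f_2$ is obtained by applying $L_i$ to the indicator of a union of $i$-blocks. By Lemma 4.2, the average of $f_2^2$ is at most $\rho_2^2+\rho_2/r=o(1)\rho_2$.

Two blocks are joined by at most one edge, so the sums $\sum_ks_k(s_k-1)$ total at most $N$ over all $i$-lines. There are $n/r$ such lines, carrying $n(r-1)=(1-1/r)J^2$ arcs. Summing (9) therefore gives
$$1-c_i\le(1.5+o(1))\frac N{J^2}+(1.75+o(1))\rho_1+o(1)\rho_2.\tag{10}$$

Finally we combine (5), (7), (8) and (10). Since $D\gamma\ge2$ and $D\gamma/J=o(1)$,
$$\begin{aligned}0&\ge\sum_{j\ne i}c_j-(1-c_i)+D\gamma\Big(\sigma-\frac1J\Big)\\&\ge(0.05-o(1))\rho_1+(0.1-o(1))\rho_2+(0.12-o(1))\frac N{J^2}.\end{aligned}$$
For large $p$ all three coefficients are positive, so $\rho_1=\rho_2=N=0$. ∎

**Theorem 4.5.** *For every $D\ge2$ and every sufficiently large prime $p$, the maximizers of the homogeneous graph $G_{D,p}$ are exactly $\mathbf U_1,\dots,\mathbf U_D$. Each has $J=n^{\alpha_D}$ equal clusters, and*
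$$\operatorname{mix}(\mathbf U_i)=\frac1D,\qquad Q_N(\mathbf U_i,G_{D,p})=1-\frac1D-\frac1J,\qquad S(\mathbf U_i,\mathbf V)<\frac1J.$$
*These are also the only clusterings that maximize $Q(\cdot,G_{D,p};\gamma)$, for every $\gamma\in[2/D,\,J/r]$.*

**Proof.** By Lemma 4.1, $\mathbf U_i$ cuts exactly the edges of type $i$. Together with (1), this gives the displayed values and shows that all the $\mathbf U_i$ have the same score for each $\gamma$. By Lemma 4.4, any clustering that scores at least as well is one of them. ∎

We can now combine the example with the lower bounds. Let $e_{\rm mix}(\mu)$ be the limit superior, as $n\to\infty$, of
$$\frac{\ln\big(1/S(\mathbf U,\mathbf V)\big)}{\ln n},$$
taken over all homogeneous graphs and all their maximizers with $\operatorname{mix}(\mathbf U)\le\mu$. Define $e_{\rm mod}(q)$ in the same way, using instead the condition $Q_N(\mathbf U,G)\ge q$.

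**Theorem 4.6.** *Let $\mu,q\in(0,1)$.*

*(a) $e_{\rm mix}(\mu)=\alpha_{\lceil1/\mu\rceil}$.*

*(b) $e_{\rm mod}(q)=2/3$ if $q<1/2$, and $e_{\rm mod}(q)\le3/5$ if $q>1/2$.*

*(c) For every $q$,*
$$\frac12<\alpha_{\lfloor1/(1-q)\rfloor+1}\le e_{\rm mod}(q)\le\beta_{\lceil1/(1-q)\rceil}\le\min\Big\{\frac23,\frac1{1+q}\Big\}.$$

**Proof.** With $D=\lceil1/\mu\rceil$ we have $1/D\le\mu<1/(D-1)$. So (a) follows from Theorems 3.4(a) and 4.5.

For the lower bound in (c), apply Theorem 4.5 with $D=\lfloor1/(1-q)\rfloor+1$, for which $1-1/D>q$. For the upper bound, apply Theorem 3.4(b) with $\mu=1-q$ and $D=\lceil1/(1-q)\rceil$, and note that $\beta_D=1/(2-1/D)$. Part (b) is a special case of (c). ∎

Table 1 lists the first values.

| $D$ | range of $\mu$ | $e_{\rm mix}(\mu)$ | range of $q$ | $e_{\rm mod}(q)$ |
|---|---|---|---|---|
| 2 | $[1/2,\,1)$ | $2/3$ | $(0,\,1/2)$ | $2/3$ |
| 3 | $[1/3,\,1/2)$ | $4/7$ | $(1/2,\,2/3)$ | between $4/7$ and $3/5$ |
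| 4 | $[1/4,\,1/3)$ | $8/15$ | $(2/3,\,3/4)$ | between $8/15$ and $4/7$ |
| 5 | $[1/5,\,1/4)$ | $16/31$ | $(3/4,\,4/5)$ | between $16/31$ and $5/9$ |

**Table 1.** Overestimation exponents of homogeneous graphs. Both tend to $1/2$ as $D\to\infty$.

### 4.2 Second Example

The graphs of [9] have several natural clusters. To obtain the same situation, let $G_{K,D,p}$ be the disjoint union of $K$ copies of $G_{D,p}$. Let $\mathbf V_K$ be its clustering into components, which has modularity $1-1/K$.

**Theorem 4.7.** *Let $K\ge1$, let $D\ge2K$, and let $p$ be a sufficiently large prime. Every maximizer $\mathbf U$ of $G_{K,D,p}$ splits each $n$-node component into $J=n^{\alpha_D}$ equal clusters, and*
$$Q_N(\mathbf U,G_{K,D,p})=1-\frac1D-\frac1{KJ},\qquad S(\mathbf U,\mathbf V_K)<\frac1J .$$

**Proof.** No cluster of $\mathbf U$ meets two components, since splitting it along the components would preserve $Q_f$ and decrease $Q_0$. For clusterings that respect the components, $Q_N$ is the average over the components of $Q(\cdot,G_{D,p};1/K)$. Since $2/D\le1/K\le1$, Theorem 4.5 shows that each component is clustered by some $\mathbf U_i$. This gives the value of $Q_N$, and $S=(n/J-1)/(n-1)<1/J$. ∎

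Taking $D$ and then $p$ large makes the modularity arbitrarily close to one and the similarity arbitrarily close to zero. These are the conclusions of [9, Theorem 4.3]. Here they hold for every maximizer, and with an exponent larger than $1/2$.

## 5 Discussion and Related Work

The closest earlier work is [9], from which we take the question, the criterion for a natural cluster and the use of Jaccard similarity. Its theorems compare the natural clustering with a chosen balanced one, and leave the form of the maximizer open. Brandes et al. [2] analyzed the maximizers of cycles, which have about $\sqrt n$ clusters. They also showed that a clique with a leaf at each node splits into $n/2$ clusters, but that graph is not homogeneous. Modularity values are known for other symmetric families, including tori and hypercubes [13] and line graphs of complete graphs [7]. See [12] for regular graphs in general. Louf, McDiarmid and Skerman [11] determined *whether* a maximizer splits a component, in terms of its expansion. Our results concern *how finely* a homogeneous graph can be split.

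Fortunato and Barthélemy [5] identified $\sqrt m$ as the characteristic number of clusters for modularity. Our examples agree with this, since their degree grows and $J$ has order $\sqrt{m/D}$. In dense graphs, however, $\sqrt m$ can be of order $n$. Theorem 3.4 shows that symmetry keeps the effective number of clusters far below this, whatever the degree.

Several of our tools have known antecedents. The graph $G_{D,p}$ is the chamber graph of a coset geometry, a kind of object used by Kaufman and Oppenheim [8] to construct high-dimensional expanders. Estimates for products of averaging operators, like those of Lemma 4.2, appear in the work of Dymara and Januszkiewicz [4]. Lemma 4.3 is in the spirit of the Friedgut–Kalai–Naor theorem [6].

The examples also bear on cluster number selection. For $D\ge3$, every cluster of $\mathbf U_i$ is a strong community in the sense of [15]. Each $\mathbf U_i$ stays optimal while $\gamma$ varies by a power of $n$, and persistence across scales is often taken as evidence that a clustering is meaningful [3]. Yet the $D$ maximizers are images of one another under automorphisms, and they are almost unrelated. Indeed, the coefficient of $\xi_j$ is constant on each $j$-block and uniformly distributed on each $i$-block, so $S(\mathbf U_i,\mathbf U_j)\le1/r$ for $i\neq j$. No criterion that depends only on the graph can prefer one of them.

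We have not determined $e_{\rm mod}(q)$ for $q\ge1/2$. The proof of Theorem 3.4(b) uses maximality only through (2) and Lemma 3.2, and these two facts cannot give a better exponent. To see this, take as nodes the axis-parallel lines of $\{1,\dots,r\}^{2D}$. Join two intersecting lines when their directions are consecutive modulo $2D$. This graph is homogeneous, has $2Dr^{2D-1}$ nodes, and has diameter bounded in terms of $D$. Group the lines in the first $D$ directions by their last $D$ coordinates, and the other lines by their first $D$ coordinates. We obtain $2r^D$ equal clusters with $Q_f=1-1/D$, so $S$ has order $n^{-\beta_D}$. Any two clusters are joined by at most two edges, while the right side of (2) equals $D$. We do not claim that this clustering is a maximizer. Whether maximizers can attain $\beta_D$ for $D\ge3$ remains open.
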